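# Evolution Variational Conditions under Constant Rank: Lipschitz Stability in the Uniform Norm and in $q$-Variation

Claude

*Autonomous unpublished manuscript*

This paper studies the evolution version of a parametric variational condition, known as Moreau's sweeping process, over prox-regular sets in $\mathbb R^n$ that depend on a parameter in a Lipschitz way. We start from a constant rank condition on the faces of the normal cones. It needs no constraint representation, and for $C^2$ constraints it follows from the constant rank constraint qualification (CRCQ). We show that it is necessary and sufficient for iterated Euclidean projections, with inputs of small total variation, to be Lipschitz continuous in the uniform norm with a constant independent of the number of steps. Both the motion of the set and the forcing may be perturbed, and the sets may have empty interior. When the normal cone is pointed, the same condition is necessary and sufficient for local Lipschitz dependence on the forcing in $q$-variation, for each $1\le q<2$. A disc shows that this range of $q$ cannot be enlarged. For families with compact graph the estimates pass to continuous time. They yield unique solvability of problems with weakly state-dependent constraints and, for pointed normal cones, of constrained equations driven by continuous signals of finite $q$-variation.

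*Key words:* variational condition; constant rank constraint qualification; sweeping process; normal cone; face; Euclidean projection; Young integral

*MSC2020 Subject Classification:* Primary: 49J40; Secondary: 90C31, 49J53, 47J20, 34A60

---

**1. Introduction.** Janin's constant rank constraint qualification (CRCQ) [13] covers linear constraints as well as nonlinear constraints with independent gradients. Lu [17, 18] developed a sensitivity theory for variational conditions under the CRCQ alone, without the Mangasarian-Fromovitz constraint qualification (MFCQ). She showed that the faces of the normal cone correspond to nearby active sets, as they do for a polyhedron. She also showed that the Euclidean projector is piecewise smooth, and Hölder continuous of order $1/2$ in the parameter. These results concern a single variational condition. We ask what constant rank implies for an arbitrarily long chain of them,

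$$x_k\in\Pi_{S(u_k)}(x_{k-1}+w_k-w_{k-1}),\qquad k=1,\dots,l, \tag{1}$$

where $\Pi$ is the Euclidean projector, and for the limit of such chains,

$$dx\in dw-N_{S(u(t))}(x(t)),\qquad t\in[0,1]. \tag{2}$$

Problem (2) is Moreau's sweeping process [19], and (1) is its catching-up scheme. For a fixed set, the solution map of (2) is also called the stop operator or the Skorokhod map.

Our first motivation is a gap in the stability theory of (2). For general convex sets, Moreau's estimate gives Hölder continuity of order $1/2$ in the uniform norm. Lipschitz estimates are available mainly in two cases. For polyhedra they hold in the uniform norm, by results of Vladimirov and Kleptsyn (see [14]) and of [8, 16], and in total variation [7, 4]. For sets with smooth boundary they hold in total variation [6, 5, 15]. Neither case includes a set with curved corners. For forcing of finite $q$-variation, solutions of constrained equations exist in rather general domains [1], while Lipschitz estimates and uniqueness for $q<2$ were proved for orthants [10]. A sufficiently smooth boundary can be flattened to reach that case, but a general corner cannot. For $q>2$ uniqueness can fail even in a half-space [12].

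The second motivation is that the CRCQ is a property of constraint functions, whereas (1) and (2) involve only sets. We identify the property of sets behind the CRCQ, and prove that it is exactly what Lipschitz stability of (1) requires.

Throughout, $S$ is a multifunction from a set $U\subset\mathbb R^m$ to $\mathbb R^n$. We write points of its graph as $p=(x,u)$, and fix one such point $\bar p=(\bar x,\bar u)$. We let $T(p)$ be the tangent cone to $S(u)$ at $x$, and $N(p)=N_{S(u)}(x)$ its polar. The set $U$ need not be open or convex.

DEFINITION 1.1 *$S$ is admissible at $\bar p$ if there are open neighborhoods $X$ of $\bar x$ and $V$ of $\bar u$, and constants $\kappa\ge1$ and $\rho\ge0$, such that the following hold for all $u,u'\in U\cap V$.*

R1 *$S(u)\cap X$ is closed in $X$, and $\operatorname{dist}(x,S(u'))\le\kappa|u-u'|$ for $x\in S(u)\cap X$.*

R2 *$\langle v,x'-x\rangle\le\rho|v||x'-x|^2$ for $x,x'\in S(u)\cap X$ and $v\in N(x,u)$.*

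These are the usual assumptions of Lipschitz motion and prox-regularity. A *face projector* at $p$ is the orthogonal projector onto the span of a nonempty face of $N(p)$.

DEFINITION 1.2 *The geometric constant rank condition (GCRC) holds at $\bar p$ if for each integer $r\ge1$ there are a neighborhood $W$ of $\bar p$ and constants $c,C>0$ with the following property. If $p_1,\dots,p_r\in W\cap\operatorname{gph}S$, if $P_j$ is a face projector at $p_j$, and if $\sigma^2$ is an eigenvalue of $P_1+\dots+P_r$ with $\sigma\geq0$, then*

$$\sigma\ge c\qquad\text{or}\qquad\sigma\le C\max_{i,j}|p_i-p_j|. \tag{3}$$

Thus nearby faces are either uniformly independent, or dependent up to an error of the order of the distance between their base points. Faces were also used in [3] to interpret the CRCQ, but there they are faces of the cone in which a constraint function takes its values.

Section 2 shows that the CRCQ implies admissibility and the GCRC on the set of feasible parameters. It then constructs, under the GCRC, Lipschitz fields of subspaces orthogonal to any prescribed collection of faces. Both sufficiency proofs rest on these fields.

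Section 3 studies the iterated projector (1) and proves that the GCRC is necessary. Necessity is proved for (1), that is, for inputs that are step functions.

Section 4 proves that the GCRC is equivalent to a Lipschitz estimate for (1) in the uniform norm, jointly in $(u,w)$, for inputs of small total variation (Theorem 4.1). No interior point is assumed, so the result applies under the CRCQ without the MFCQ.

Section 5 removes the bound on the total variation. If $N(\bar p)$ is pointed and $1\le q<2$, the GCRC is equivalent to local Lipschitz dependence on $w$ in $q$-variation (Theorem 5.1). Example 5.1 shows that this fails for $q\ge2$.

Section 6 assumes that the graph of $S$ is compact, transfers the estimates to (2), and derives two existence and uniqueness results.

We write $|\cdot|$ for the Euclidean norm and the associated matrix norm, and $I_n$ for the identity. For a finite sequence or a path $y$, we put $\|y\|_\infty=\sup|y_k|$ and

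$$[y]_q=\sup_{k_0<\dots<k_j}\Big(\sum_i|y_{k_i}-y_{k_{i-1}}|^q\Big)^{1/q},\qquad\|y\|_q=|y_0|+[y]_q .$$

We write $\Delta y_k=y_k-y_{k-1}$. The letter $C$ denotes constants that may change from line to line. They never depend on the number of steps or on the inputs.

**2. Constant rank and faces of normal cones.** We first consider sets

$$S(u)=\{x\mid g_i(x,u)\le0,\ i\in I,\quad g_i(x,u)=0,\ i\in J\}, \tag{4}$$

with finitely many $C^2$ functions $g_i$. Let $I(p)$ be the set of indices in $I\cup J$ that are active at $p$. The CRCQ at $\bar p$ asks that, for every $K\subset I(\bar p)$, the rank of $\{\nabla_xg_i(p),\ i\in K\}$ be the same for all $p$ near $\bar p$. By [13], nearby points of the graph then satisfy

$$N(p)=\operatorname{pos}\{\nabla_xg_i(p),\ i\in I(p)\cap I\}+\operatorname{span}\{\nabla_xg_i(p),\ i\in J\}. \tag{5}$$

We use the following result from [18]; see also [17, Lemma 3.1].

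LEMMA 2.1 *Under the CRCQ at $\bar p$ there are open neighborhoods $X_0,Z_0$ of $\bar x$ and $U_0$ of $\bar u$ with the following properties. Put $U_0'=\{u\in U_0\mid S(u)\cap X_0\ne\emptyset\}$. For $(u,z)\in U_0'\times Z_0$, the set $\Pi_{S(u)}(z)\cap X_0$ is a single point $\pi(u,z)$. The function $\pi$ is a selection from finitely many Lipschitz functions on $U_0\times Z_0$, and*

$$|\pi(u,z)-\pi(u',z')|\le C\big(|z-z'|+|u-u'|+|u-u'|^{1/2}\big).$$

Let $S(u,b)$ be the set obtained from (4) on replacing $g$ by $g-b$.

PROPOSITION 2.1 (a) *If the CRCQ holds at $\bar p$, there are neighborhoods $X_0$ of $\bar x$ and $U_0$ of $\bar u$ such that $S$, restricted to $U=\{u\in U_0\mid S(u)\cap X_0\ne\emptyset\}$, is admissible and satisfies the GCRC at $\bar p$.*

(b) *Suppose that $J=\emptyset$ and that the MFCQ holds at $\bar p$. Then $S(u,b)$, with parameters in a full neighborhood of $(\bar u,0)$, is admissible at $(\bar x,\bar u,0)$. It satisfies the GCRC there if and only if the CRCQ holds at $\bar p$.*

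PROOF. Proof of part (a). The system $g-b$ also satisfies the CRCQ. Apply Lemma 2.1 to it, and take the resulting $X_0$ and the slice $b=0$ of the resulting parameter neighborhood.

Let $p=(x,u)\in\operatorname{gph}S$ be near $\bar p$, and let $u'\in U$ be near $\bar u$. Put $x'=\pi(u',0,x)$ and $p'=(x',u')$. Since $x=\pi(u,0,x)$, we have $|p-p'|^2\le C|u-u'|$. For $t\in[0,1]$ define

$$p_t=(x_t,u_t)=(1-t)p+tp',\qquad b_t=g(p_t)-(1-t)g(p)-tg(p').$$

Then $x_t\in S(u_t,b_t)\cap X_0$, $b_0=b_1=0$, and $|\dot b_t|\le C|p-p'|^2\le C|u-u'|$. Hence $t\mapsto\pi(u_t,b_t,x)$ is a continuous selection from finitely many functions with Lipschitz constant $C|u-u'|$. It has the same Lipschitz constant [25, Proposition 4.1.2], and it joins $x$ to $x'$. This proves R1.

By (5) and Carathéodory's theorem, each $v\in N(p)$ has a multiplier $\lambda$ supported on linearly independent gradients. By the CRCQ these gradients are independent at $\bar p$ too, so $|\lambda|\le C|v|$. Taylor's formula gives, for nearby $x'\in S(u)$,

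$$\langle v,x'-x\rangle\le\sum_i\lambda_ig_i(x',u)+C|v||x'-x|^2\le C|v||x'-x|^2 .$$

This proves R2.

For $K\subset I(\bar p)$, let $P_K(p)$ be the orthogonal projector onto $\operatorname{span}\{\nabla_xg_i(p),\ i\in K\}$. It is $C^1$ near $\bar p$, and by (5) every face projector at $p$ has this form. For any $K_1,\dots,K_r$, the block matrix $[P_{K_1}(p)\ \cdots\ P_{K_r}(p)]$ has constant rank, so its nonzero singular values stay away from zero near $\bar p$. Evaluating the $j$th block at $p_j$ instead of $p_1$ changes the singular values by at most $C\max_j|p_j-p_1|$. This gives (3).

Proof of part (b). Under the MFCQ, R1 is Robinson's stability theorem [21]. Formula (5) and the bound $|\lambda|\le C|v|$ also hold, so R2 follows as above. By part (a), the CRCQ implies the GCRC.

Conversely, assume the GCRC, and discard the constraints inactive at $\bar p$. Fix $K\subset I$ and any $p$ near $\bar p$. For $j\in K$ and small $t>0$, put $b^j_j=g_j(p)$ and $b^j_i=g_i(p)+t$ for $i\ne j$. The normal cone at $(p,b^j)$ is the ray through $\nabla_xg_j(p)\neq0$. Apply (3) to these points and let $t\downarrow0$. Each singular value of the matrix of normalized gradients indexed by $K$ is then zero or at least $c$. By continuity its rank is locally constant. □

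For the rest of this section $S$ is arbitrary. We need an elementary fact about orthogonal projectors:

$$0<|P-P'|<1\ \Longrightarrow\ P+P'\text{ has an eigenvalue }\sigma^2\text{ with }\sigma\le|P-P'|\le\sqrt2\,\sigma. \tag{6}$$

Indeed, $|P-P'|=\sin\theta$ for the largest principal angle $\theta$. The difference of the corresponding principal vectors is an eigenvector of $P+P'$ with eigenvalue $1-\cos\theta$.

LEMMA 2.2 *Assume the GCRC at $\bar p$. There are sets $F_1,\dots,F_s\subset\operatorname{gph}S$, each having $\bar p$ in its closure, and Lipschitz matrix functions $A_1,\dots,A_s$ on $\mathbb R^{n+m}$, such that $A_i(p)$ is a face projector at $p$ for $p\in F_i$. Every face projector at a point $p$ near $\bar p$ arises in this way.*

PROOF. Take $W$ and $c\le1$ from Definition 1.2 with $r=2$. By (6), face projectors $P,P'$ at $p,p'\in W$ satisfy

$$|P-P'|<c\ \Longrightarrow\ |P-P'|\le C|p-p'|. \tag{7}$$

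Distinct limits of face projectors at points tending to $\bar p$ are therefore at least $c$ apart. So there are finitely many such limits $\bar P_1,\dots,\bar P_s$. After shrinking $W$, each face projector at a point of $W$ is within $c/3$ of some $\bar P_i$.

Let $F_i$ consist of the points $p\in W\cap\operatorname{gph}S$ that have a face projector within $c/3$ of $\bar P_i$. By (7) this projector $A_i(p)$ is unique and Lipschitz on $F_i$. Extend its entries to Lipschitz functions on $\mathbb R^{n+m}$. □

We have $A_i(\bar p)=\bar P_i$. For $K\subset\{1,\dots,s\}$, let $\bar\Gamma_K$ be the orthogonal projector onto $\bigcap_{i\in K}\ker\bar P_i$, with $\bar\Gamma_\emptyset=I_n$. Seminorms with the same kernel are equivalent, so there is $\gamma>0$ such that

$$\gamma\,|y-\bar\Gamma_Ky|\le\sum_{i\in K}|\bar P_iy|\qquad\text{for all }K\text{ and }y. \tag{8}$$

The extended functions $A_i$ need not have constant joint rank, so their common kernel need not vary continuously. The next theorem supplies a substitute. The bound (10) in its proof is related to bounds on weighted pseudoinverses such as [26].

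THEOREM 2.1 *Assume the GCRC at $\bar p$. For each $K\subset\{1,\dots,s\}$ there is a Lipschitz field $\Gamma_K$ of orthogonal projectors on a neighborhood of $\bar p$ such that $\Gamma_K(\bar p)=\bar\Gamma_K$ and*

$$A_i(p)\Gamma_K(p)=0\qquad\text{whenever }i\in K\text{ and }p\in F_i. \tag{9}$$

PROOF. Take $\Gamma_\emptyset=I_n$, and let $K\neq\emptyset$. For $\epsilon>0$ and $p$ in a small ball about $\bar p$, put

$$d_i=\operatorname{dist}(p,F_i)+\epsilon,\qquad G=\Big(I_n+\sum_{i\in K}A_i(p)^TA_i(p)/d_i\Big)^{-1}.$$

We claim that, uniformly in $p$ and $\epsilon$,

$$|A_iG|\le Cd_i,\qquad i\in K. \tag{10}$$

Fix $p$, and relabel $K$ as $\{1,\dots,r\}$ so that $d_1\le\dots\le d_r$. For a unit vector $y$ put $z=Gy$ and $\mu_i=A_iz/d_i$. Then $|z|\le1$ and $z+\sum_iA_i^T\mu_i=y$.

Fix $j\le r$, and let $\mathbf A$ and $\boldsymbol\mu$ be obtained by stacking the $A_i$ and the $\mu_i$ with $i\le j$. Then

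$$|\mathbf A^T\boldsymbol\mu|\le CB_j,\qquad\text{where } B_j=1+\sum_{i>j}|\mu_i| .$$

Apply (3) at points of $F_1,\dots,F_j$ that are almost nearest to $p$. Since the $A_i$ are Lipschitz and $\operatorname{dist}(p,F_i)\le|p-\bar p|$, every singular value of $\mathbf A$ is at least $c/2$ or at most $Cd_j$.

Write $z=z^++z^-$, where $z^+$ is the component along the right singular vectors with singular value at least $c/2$. Put $D=\sum_{i\le j}d_i|\mu_i|^2$. Then $|\mathbf Az^-|\le Cd_j$ and $|z^+|\le C|\mathbf Az|\le C\sqrt{d_jD}$. Hence

$$D=\langle\boldsymbol\mu,\mathbf Az\rangle=\langle\mathbf A^T\boldsymbol\mu,z^+\rangle+\langle\boldsymbol\mu,\mathbf Az^-\rangle\le CB_j\sqrt{d_jD}+Cd_j|\mu|,$$

where $\mu=(\mu_1,\dots,\mu_r)$. It follows that $|\mu_j|^2\le D/d_j\le C(B_j^2+|\mu|)$. Downward induction on $j$ gives $|\mu|\le C(1+|\mu|^{1/2})$. So $\mu$ is bounded, which proves (10).

For fixed $\epsilon$ the function $G$ is Lipschitz. Almost everywhere, its derivative in a unit direction is

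$$-\sum_{i\in K}G\left(\frac{\dot A_i^TA_i+A_i^T\dot A_i}{d_i}-\frac{\dot d_i\,A_i^TA_i}{d_i^2}\right)G .$$

By (10) this is bounded independently of $\epsilon$. Along some sequence $\epsilon\downarrow0$, the functions $G$ therefore converge uniformly to a symmetric Lipschitz field $G_K$. We have $G_K(\bar p)=\bar\Gamma_K$, and (10) gives $A_iG_K=0$ on $F_i$ for $i\in K$.

Let $\Gamma_K(p)$ be the spectral projector of $G_K(p)$ for the eigenvalues above $1/2$. Near $\bar p$ the spectrum stays close to $\{0,1\}$, so $\Gamma_K$ is Lipschitz there. Its range lies in that of $G_K$, which gives (9). □

EXAMPLE 2.1 *For a fixed domain with $C^1$ boundary, the GCRC holds exactly when the unit normal is locally Lipschitz. By Lemma 2.2, it fails at the vertex of the circular cone in $\mathbb R^3$, where the normal cone has infinitely many faces. It also fails at the origin for $\{x\in\mathbb R^3\mid x_1^2\le x_3,\ x_2^2\le x_3\}$, although the MFCQ holds: the two extreme normal rays at $(t,t,t^2)$ violate (7) as $t\downarrow0$.*

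**3. The iterated projector.** In Sections 3 to 5 we assume that $S$ is admissible at $\bar p$. We recall some standard consequences, valid near $\bar p$ [20, 23].

Passing to the limit in R2 with the help of R1 shows that $N$ has closed graph relative to $\operatorname{gph}S$. Thus $T(p)=N(p)^\circ$, and R2 reads

$$\operatorname{dist}(x'-x,T(p))\le\rho|x'-x|^2 . \tag{11}$$

For $u\in U$ near $\bar u$ and $z$ near $\bar x$, the projection $\pi(u,z)$ of $z$ onto $S(u)$ is unique and 2-Lipschitz in $z$. It satisfies $\pi(u,x+v)=x$ for small $v\in N(x,u)$, and its directional derivative at $x\in S(u)$ is $\Pi_{T(x,u)}$. Since $z-\pi(u,z)$ is the gradient of $\frac12\operatorname{dist}(z,S(u))^2$, the Jacobian $\nabla_z\pi$ is symmetric wherever it exists.

A *trajectory* is a solution of (1) with data $u_k\in U$, $w_0=0$ and $x_0\in S(u_0)$. We write

$$p_k=(x_k,u_k),\qquad v_k=x_{k-1}+\Delta w_k-x_k\in N(p_k),\qquad\eta_k=x_k-w_k,$$

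so that $\Delta\eta_k=-v_k$. The *$q$-size* of the trajectory, or of its data, is $|p_0-\bar p|+[u]_q+[w]_q$.

The pointed case of the next lemma is a version of the classical bound on the reflection term; compare [24].

LEMMA 3.1 *Let $q\ge1$, and assume that $N(\bar p)$ is pointed if $q>1$. Data of sufficiently small $q$-size determine exactly one trajectory, and*

$$[x]_q+\sum_k|v_k|\le C([u]_q+[w]_q). \tag{12}$$

PROOF. We use induction on the number of steps. If (12) holds up to step $l-1$, then $x_{l-1}+\Delta w_l$ is near $\bar x$, so $x_l$ is uniquely determined. By R1,

$$|v_k|\le|\Delta w_k|+\kappa|\Delta u_k|,\qquad k\le l.$$

For $q=1$, summation proves (12).

Let $N(\bar p)$ be pointed. Since $N$ has closed graph, there are a unit vector $e$ and $a\in(0,1]$ such that $\langle e,v\rangle\ge a|v|$ for all normals $v$ at points near $\bar p$. For $k<l$ put

$$\Lambda=\sum_{k<j\le l}|v_j|,\qquad\omega=\max_{k\le j\le l}\big(|u_j-u_k|+|w_j-w_k|\big).$$

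By the induction hypothesis and the bound on $v_l$, we may assume that $2\rho(\Lambda+\kappa\omega)\le a^2/2$. The point $\eta_k+w_j$ is within $\kappa\omega$ of $S(u_j)$ and within $\Lambda$ of $x_j$. Hence R2 gives

$$|\eta_j-\eta_k|^2-|\eta_{j-1}-\eta_k|^2\le2\langle v_j,\eta_k-\eta_j\rangle\le2|v_j|\big(\kappa\omega+\rho(\Lambda+\kappa\omega)^2\big).$$

Sum over $j$ and use $a\Lambda\le|\eta_l-\eta_k|$. This yields $\Lambda\le5\kappa\omega/a^2$. The same bound holds on every earlier interval of indices. Applying it to the whole interval, and summing its $q$th powers over any partition, gives (12) with a constant depending only on $\kappa$ and $a$. □

Let $\|\cdot\|_*$ stand for $\|\cdot\|_\infty$ or $[\cdot]_q$. Consider the property

$$\|x-x'\|_*\le L\|w-w'\|_*\quad\text{for all trajectories of $q$-size less than $\delta$ with the same $x_0$ and $u$.} \tag{13}$$

We may always reduce $\delta$ so that Lemma 3.1 applies.

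LEMMA 3.2 *Assume the hypotheses of Lemma 3.1 and (13). Let $p_1,\dots,p_l\in\operatorname{gph}S$ satisfy $|p_1-\bar p|+2[p]_q<\delta$, and let $P_k$ be the projector onto the span of an exposed face of $N(p_k)$. Then every solution of*

$$y_k=(I_n-P_k)(y_{k-1}+\Delta b_k),\qquad y_0=b_0=0, \tag{14}$$

*satisfies $\|y\|_*\le L\|b\|_*$.*

PROOF. Write $p_k=(x_k,u_k)$ and $p_0=p_1$. Choose $z_k$ in a small ball $B_k$ about $x_k$, at which $J_k=\nabla_z\pi(u_k,z_k)$ exists. The points $\tilde x_0=x_0$ and $\tilde x_k=\pi(u_k,z_k)$ form a trajectory with $\Delta w_k=z_k-\tilde x_{k-1}$. Its $q$-size is less than $\delta$ if the balls are small enough.

Replace $w$ by $w+\epsilon b$, and differentiate at $\epsilon=0$. By (13), the conclusion holds with $J_k$ in place of $I_n-P_k$. The sequence $y$ is affine in each $J_k$ separately. So the conclusion persists when each $J_k$ ranges over the closed convex hull $\mathcal C_k$ of the Jacobians on $B_k$.

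It remains to show that $I_n-P_k\in\mathcal C_k$. The property of having Jacobian in $\mathcal C_k$ almost everywhere is preserved by locally uniform limits of equi-Lipschitz maps, as mollification shows. It therefore passes from a map to its directional derivative at a point. In particular it passes from $\pi(u_k,\cdot)$ to $\Pi_T$, where $T=T(p_k)$.

Write the exposed face as $E=N(p_k)\cap h^\perp$ with $h\in T$. The directional derivative of $\Pi_T$ at $h$ is $\Pi_{E^\circ}=I_n-\Pi_E$. This map equals $I_n-P_k$ on a neighborhood of any point of $\operatorname{ri}E$. □

PROPOSITION 3.1 *Assume the hypotheses of Lemma 3.1. Suppose that (13) holds either (i) with $q=1$ and $\|\cdot\|_*=\|\cdot\|_\infty$, or (ii) with $1\le q<2$ and $\|\cdot\|_*=[\cdot]_q$. Then the GCRC holds at $\bar p$.*

PROOF. We first prove (3) for exposed faces. Take $p_1,\dots,p_r$ within $\delta/2$ of $\bar p$, with diameter $D$, and projectors $P_1,\dots,P_r$ belonging to exposed faces. Repeat this list periodically $M$ times. If

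$$4(Mr)^{1/q}D<\delta, \tag{15}$$

then Lemma 3.2 applies to the resulting sequence and to its reversal.

For a unit vector $h_0$ define $h_k=(I_n-P_k)h_{k-1}$. We claim that (15) implies

$$\sum_{k=1}^{Mr}|\Delta h_k|^q\le(L+1)^q. \tag{16}$$

In case (ii), take $b_k=h_0$ for all $k\ge1$. Then $y_k=h_k$ for $k\ge1$, and $|\Delta h_1|\le1$, so (16) follows. In case (i), equation (14) gives

$$y_l-b_l=-\sum_k(I_n-P_l)\cdots(I_n-P_{k+1})P_kb_k .$$

Take the inner product with $h_0$ and maximize over $|b_k|\le1$. We obtain

$$\sum_k|P_k(I_n-P_{k+1})\cdots(I_n-P_l)h_0|\le L+1.$$

Applied to the reversed sequence, this is (16).

Now let $h_0$ be an eigenvector of $P_1+\dots+P_r$ with eigenvalue $\sigma^2>0$, so that $\sum_{i\le r}|P_ih_0|^2=\sigma^2$. Let $\lambda_j$ be the sum of the $|\Delta h_k|$ over the $j$th period. Under (15) we have $\sum_j\lambda_j^q\le L_1^q$, where $L_1=r(L+1)$.

Let $h$ be the iterate at the start of the $j$th period. Each $P_i$ annihilates some iterate in that period, so $|P_ih|\le\lambda_j$. Therefore

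$$\sigma^2\langle h,h_0\rangle=\sum_{i\le r}\langle P_ih,P_ih_0\rangle\le\sqrt r\,\sigma\lambda_j .$$

Moreover $|\langle\Delta h_k,h_0\rangle|=|\langle\Delta h_k,P_kh_0\rangle|\le\sigma|\Delta h_k|$. By Hölder's inequality,

$$\langle h,h_0\rangle\ge1-\sigma M^{1-1/q}L_1 .$$

Choose the least integer $M$ with $\sigma M^{1/q}>2\sqrt rL_1$. Then $M\le C\sigma^{-q}$. Since $q<2$, there is $c>0$ such that $\sigma<c$ implies $\sigma M^{1-1/q}L_1\le C\sigma^{2-q}\le1/2$. If (15) held for such a $\sigma$, we would get $\lambda_j\ge\sigma/(2\sqrt r)$ for every $j$, contradicting $\sum_j\lambda_j^q\le L_1^q$. So (15) fails, which gives $\sigma\le CD$. This proves (3) for exposed faces.

Finally, take $r=2$ and $p_1=p_2=p$. By (6), the cone $N(p)$ has only finitely many exposed faces, since a face is determined by its span. A pointed closed convex cone is the closed convex hull of its exposed rays [22, Section 18]. Applying this modulo the lineality space shows that $N(p)$ is polyhedral. All its faces are therefore exposed. □

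**4. Stability in the uniform norm.** The main result of this section is the following.

THEOREM 4.1 *Let $S$ be admissible at $\bar p$. The following are equivalent.*

(a) *The GCRC holds at $\bar p$.*

(b) *There are $\delta,L>0$ such that any two trajectories with the same number of steps and with 1-size less than $\delta$ satisfy*

$$\|x-x'\|_\infty\le L\big(|x_0-x_0'|+\|u-u'\|_\infty+\|w-w'\|_\infty\big). \tag{17}$$

(c) *Statement (b) holds for pairs with $x_0=x_0'$ and $u=u'$.*

The proof uses a norm that varies with the base point. Weighted maxima of projections of this kind go back to the polyhedral theorem of Vladimirov and Kleptsyn [14]. State-dependent test functions were used by Dupuis and Ishii [9]. Theorem 2.1 is what makes the construction possible under the GCRC.

Assume the GCRC. Choose numbers $0=\alpha_0<\alpha_1<\dots<\alpha_s\le1$ with $\alpha_{j+1}>(1+2/\gamma^2)\alpha_j$, and put

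$$\Phi(p,z)=\max_{K\subset\{1,\dots,s\}}(1+\alpha_{|K|})^{1/2}\,|\Gamma_K(p)z|,$$

where $|K|$ is the cardinality of $K$. Then $|z|\le\Phi(p,z)\le\sqrt2|z|$ and $|\Phi(p,z)-\Phi(p',z)|\le C|p-p'||z|$.

LEMMA 4.1 *Assume the GCRC at $\bar p$. There is $\beta>0$ such that the following holds for $p,p'\in\operatorname{gph}S$ near $\bar p$. If $z\neq0$, if $K$ attains the maximum in $\Phi(p,z)$, and if $\operatorname{dist}(z,T(p'))\le\beta|z|$, then*

$$\operatorname{dist}(\Gamma_K(p)z,T(p'))\le C|p-p'||z|.$$

PROOF. Write $y=\Gamma_K(p)z$. We first show that, for suitable $\beta$ and any maximizing $K$,

$$|A_i(p')y|>|z-y|+\beta|z|\qquad\text{for all }i\notin K. \tag{18}$$

Consider $p=p'=\bar p$, and let $j=|K|$. Comparing $K$ with $\emptyset$ gives $y\ne0$ and $|z-y|^2\le\alpha_j|y|^2$. Comparing $K$ with $H=K\cup\{i\}$ gives

$$|y-\bar\Gamma_Hy|^2=|y|^2-|\bar\Gamma_Hz|^2\ge\tfrac12(\alpha_{j+1}-\alpha_j)|y|^2 .$$

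By (8) and the choice of the weights, $|\bar P_iy|\ge\gamma|y-\bar\Gamma_Hy|>|z-y|$. A set $K$ that is maximizing along a convergent sequence is maximizing at its limit. Compactness of the unit sphere therefore gives (18) for some $\beta>0$ and all $p,p'$ near $\bar p$.

Let $v$ be the projection of $y$ onto $N(p')$, and let $E$ be the face with $v\in\operatorname{ri}E$. Then $y-v$ is orthogonal to $E$. By Lemma 2.2, $v=A_i(p')y$ for some $i$ with $p'\in F_i$. Since

$$|v|=\operatorname{dist}(y,T(p'))\le|z-y|+\beta|z|,$$

inequality (18) forces $i\in K$. By (9), $v=A_i(p')\big(\Gamma_K(p)-\Gamma_K(p')\big)z$, and the conclusion follows. □

PROOF OF THEOREM 4.1. Clearly (b) implies (c), and (c) implies (a) by Proposition 3.1. Assume (a), and put

$$\epsilon=\|u-u'\|_\infty+\|w-w'\|_\infty,\qquad\zeta_k=\eta_k-\eta_k' .$$

Then $\zeta_k=\zeta_{k-1}-v_k+v_k'$. By R1 and (11),

$$\max\{\operatorname{dist}(-\zeta_k,T(p_k)),\ \operatorname{dist}(\zeta_k,T(p_k'))\}\le C(\epsilon+|\zeta_k|^2). \tag{19}$$

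By Lemma 3.1, $|\zeta_k|\le C\delta$. We can therefore fix $M\ge1$ such that, for small $\delta$, the right side of (19) is at most $\beta|\zeta_k|$ whenever $|\zeta_k|>M\epsilon$.

Consider such an index $k\ge1$. Let $K$ attain the maximum in $\Phi(p_k,\zeta_k)=\Phi(p_k,-\zeta_k)$, and put $y=\Gamma_K(p_k)\zeta_k$. Lemma 4.1, applied to $-\zeta_k$ with $p=p'=p_k$, gives $\langle y,v_k\rangle\ge0$. Applied to $\zeta_k$ with $p=p_k$ and $p'=p_k'$, it gives

$$\langle y,v_k'\rangle\le C|p_k-p_k'||\zeta_k||v_k'|\le C|\zeta_k|^2|v_k'| .$$

Consequently

$$|y|^2=\langle y,\zeta_k\rangle\le|y|\,|\Gamma_K(p_k)\zeta_{k-1}|+C|\zeta_k|^2|v_k'| .$$

Divide by $|y|\ge|\zeta_k|/\sqrt2$, multiply by the weight of $K$, and move the base point from $p_k$ to $p_{k-1}$. We obtain

$$\Phi(p_k,\zeta_k)\le\Phi(p_{k-1},\zeta_{k-1})+C\|\zeta\|_\infty\big(|\Delta p_k|+|v_k'|\big).$$

Iterate this inequality back to the last index at which $|\zeta_j|\le M\epsilon$, or to $0$ if there is none. By (12),

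$$\|\zeta\|_\infty\le\sqrt2\max\{|\zeta_0|,M\epsilon\}+C\delta\|\zeta\|_\infty .$$

For $C\delta\le1/2$ this gives (17). □

COROLLARY 4.1 *Let $S$ be given by (4), with the CRCQ at $\bar p$. Then (17) holds for trajectories of small 1-size with parameters in the set $U$ of Proposition 2.1(a). Conversely, if $J=\emptyset$ and the MFCQ holds at $\bar p$, then statement (b) of Theorem 4.1 for the family $S(u,b)$ implies the CRCQ.*

PROOF. Combine Theorem 4.1 with Proposition 2.1. □

Taking a single step from $\bar p$ shows that the square root term in Lemma 2.1 can be dropped near the reference point, even when $U$ is not convex.

**5. Stability in $q$-variation.** The preceding proof sums the increments $|\Delta p_k|$, so it needs a bound on the total variation. We replace that summation by Young's inequality [27]; see also [11, Chapter 6]. For $1\le q<2$, matrices $a_k$ and vectors $y_k$, it gives

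$$\Big[\sum_{j\le\cdot}(\Delta a_j)y_{j-1}\Big]_q\le C[a]_q\|y\|_q,\qquad\Big[\sum_{j\le\cdot}a_j\Delta y_j\Big]_q\le C\|a\|_q[y]_q, \tag{20}$$

with $C$ independent of the length of the sequences.

We first treat a linear recursion. The induction on the set of projectors in use follows a classical pattern for products of finitely many fixed projections [2]. Here the projections move along a path whose length is not controlled.

PROPOSITION 5.1 *Assume the GCRC at $\bar p$, and let $1\le q<2$. There are $\delta,C>0$ with the following property. Let $p_0,\dots,p_l$ lie within $\delta$ of $\bar p$, with $[p]_q\le\delta$. For $k\ge1$ let $p_k\in F_{i_k}$ and $Q_k=I_n-A_{i_k}(p_k)$. Then every solution of*

$$y_k=Q_k(y_{k-1}+\Delta b_k) \tag{21}$$

*satisfies $[y]_q\le C(|y_0|+[b]_q)$.*

PROOF. We prove the assertion for sequences with all $i_k\in K$, by induction on $|K|$. The hypotheses pass to subintervals of indices. If $K=\emptyset$ there are no steps. Let $K\neq\emptyset$, and assume the assertion for all proper subsets of $K$. Constants below do not depend on $\delta$.

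*Step 1: the tangential part.* Suppose that all $i_k$ lie in a set $H$, and put $t_k=\Gamma_H(p_k)y_k$. By (9), $\Gamma_H(p_k)Q_k=Q_k\Gamma_H(p_k)=\Gamma_H(p_k)$. Hence

$$\Delta t_k=\big(\Gamma_H(p_k)-\Gamma_H(p_{k-1})\big)y_{k-1}+\Gamma_H(p_k)\Delta b_k,$$

and (20) gives

$$[t]_q\le C\big(\delta\|y\|_q+[b]_q\big). \tag{22}$$

*Step 2: blocks.* Divide the steps into consecutive blocks, ending a block as soon as it has used every index in $K$. Only the last block can be incomplete. Apart from its final step, a block uses a proper subset of $K$. The induction hypothesis, together with $|\Delta y_k|\le|y_{k-1}|+|\Delta b_k|$ for the final step, gives

$$[y]_{q,\text{block}}\le C\big(|y_{\text{start}}|+[b]_{q,\text{block}}\big) \tag{23}$$

for every solution of (21) on the block.

*Step 3: contraction on a complete block.* Number the steps of a complete block from 1. Let $h_k=Q_kh_{k-1}$, where $|h_0|=1$ and $\Gamma_K(p_0)h_0=0$. We claim that $|h_{\text{end}}|\le\theta$ for a constant $\theta<1$, provided $\delta$ is small.

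Put $\epsilon=(1-|h_{\text{end}}|^2)^{1/2}$. Each step is an orthogonal projection, so $|\Delta h_k|\le\epsilon$. We show that

$$|\bar P_ih_0|\le C(\epsilon+\sqrt\delta),\qquad i\in K, \tag{24}$$

taking the indices in their order of first appearance.

Suppose that $i$ first appears at step $k+1$, and that (24) holds on the set $H$ of indices used earlier. By (8), $|h_0-\bar\Gamma_Hh_0|\le C(\epsilon+\sqrt\delta)$. As $H$ is a proper subset of $K$, the induction hypothesis bounds $\|h\|_q$ on the first $k$ steps. Then (22), and the bound $|\Gamma_H(p_j)-\bar\Gamma_H|\le C\delta$, give $|\bar\Gamma_H(h_k-h_0)|\le C\delta$. Since $|h_k|\le|h_0|$, it follows that

$$|h_k-\bar\Gamma_Hh_k|^2\le|h_0-\bar\Gamma_Hh_0|^2+C\delta .$$

Thus $|h_k-h_0|\le C(\epsilon+\sqrt\delta)$. Finally $|A_i(p_{k+1})h_k|=|\Delta h_{k+1}|\le\epsilon$ and $|A_i(p_{k+1})-\bar P_i|\le C\delta$. This proves (24) for $i$.

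By (8) and (24), $1-C\delta\le|h_0-\bar\Gamma_Kh_0|\le C(\epsilon+\sqrt\delta)$. For small $\delta$, this bounds $\epsilon$ away from zero and proves the claim.

*Step 4: summation over blocks.* On the whole sequence put $t_k=\Gamma_K(p_k)y_k$, $e_k=y_k-t_k$ and $\tilde b=b-t$. Since $Q_kt_k=t_k$,

$$e_k=Q_k(e_{k-1}+\Delta\tilde b_k),\qquad\Gamma_K(p_k)e_k=0 .$$

Let $a_j$ be the value of $|e|$ at the start of block $j$, and let $\omega_j$ be the $q$-variation of $\tilde b$ on that block. By linearity, Step 3 and (23), we have $a_{j+1}\le\theta a_j+C\omega_j$. Since $\sum_j\omega_j^q\le[\tilde b]_q^q$, this gives

$$\sum_j(a_j+\omega_j)^q\le C\big(|y_0|+[\tilde b]_q\big)^q .$$

By (23), both the $q$-variation of $e$ and the maximum of $|e|$ on block $j$ are at most $C(a_j+\omega_j)$.

Take any partition. The increments of $e$ lying within one block are controlled by the $q$-variation on that block. Any other increment is at most the sum of the maxima of $|e|$ on the blocks containing its endpoints, and each block is used in this way at most twice. Therefore $[e]_q\le C(|y_0|+[\tilde b]_q)$. With (22), this yields

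$$[y]_q\le C(|y_0|+[b]_q)+C\delta[y]_q .$$

Reducing $\delta$ completes the induction. □

The next lemma connects the projector with (21).

LEMMA 5.1 *Assume the GCRC at $\bar p$, and fix $u\in U$ near $\bar u$. For almost every $z$ near $\bar x$, the Jacobian $J=\nabla_z\pi(u,z)$ exists, and there is an index $i$ such that $p=(\pi(u,z),u)\in F_i$ and*

$$J=QJ,\qquad|J-Q|\le C|z-\pi(u,z)|,\qquad\text{where }Q=I_n-A_i(p).$$

*The constant and the neighborhood of $\bar x$ do not depend on $u$.*

PROOF. Write $v(z)=z-\pi(u,z)$ and $p(z)=(\pi(u,z),u)$. Let $Z_i$ be the relatively closed set on which $A_i(p(z))v(z)=v(z)$. Almost every $z$ is a point of differentiability of $\pi(u,\cdot)$ and a density point of each $Z_i$ that contains it. Fix such a $z$.

Let $E$ be the face of $N(p)$ with $v(z)\in\operatorname{ri}E$. By Lemma 2.2 its projector is $A_i(p)$ for some $i$ with $p\in F_i$, so $z\in Z_i$. The projection does not change when $z$ moves slightly along $\operatorname{span}E$. Hence $JA_i(p)=0$, and symmetry gives $J=QJ$.

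For $z'\in Z_i$ we have

$$Q\big(v(z')-v(z)\big)=\big(A_i(p(z'))-A_i(p)\big)v(z').$$

At a density point, $z'\in Z_i$ can approach $z$ in any limiting direction. Dividing by $|z'-z|$ and passing to the limit gives $|Q(I_n-J)|\le C|v(z)|$. □

THEOREM 5.1 *Let $S$ be admissible at $\bar p$, let $1\le q<2$, and assume that $N(\bar p)$ is pointed if $q>1$. The GCRC holds at $\bar p$ if and only if there are $\delta,L>0$ such that*

$$[x-x']_q\le L\big(|x_0-x_0'|+[w-w']_q\big) \tag{25}$$

*for any two trajectories with the same $u$ and with $q$-size less than $\delta$.*

PROOF. The "if" part is Proposition 3.1. Assume the GCRC, and first fix $x_0$ and $u$.

The map $w\mapsto x$ is Lipschitz, with a constant that may depend on $l$, on the open convex set of inputs for which the $q$-size is less than $\delta$. In $z_k=x_{k-1}+\Delta w_k$, the point $x_{k-1}$ depends only on earlier increments. By Fubini's theorem, for almost every $w$ all the $z_k$ satisfy the conclusion of Lemma 5.1.

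At such a $w$, the derivative $y$ in a direction $b$ satisfies $y_0=0$ and

$$y_k=J_k(y_{k-1}+\Delta b_k)=Q_k(y_{k-1}+\Delta b_k+r_k),\qquad r_k=(J_k-Q_k)(y_{k-1}+\Delta b_k).$$

By Lemmas 5.1 and 3.1, $\sum_k|r_k|\le C\delta([y]_q+[b]_q)$. For small $\delta$, Lemma 3.1 also shows that Proposition 5.1 applies. Since the $q$-variation is at most the total variation,

$$[y]_q\le C[b]_q+C\delta[y]_q .$$

So for small $\delta$ we have $[y]_q\le L[b]_q$, with $L$ independent of $l$. A Lipschitz map on an open convex set whose derivative has norm at most $L$ almost everywhere has Lipschitz constant $L$. This proves (25) when $x_0=x_0'$.

In general, start both trajectories at $x_0$ and insert an initial step with parameter $u_0$. Give it the forcing increment $0$ for the first trajectory and $x_0'-x_0$ for the second. This increases the size by less than $2\delta$, so (25) holds with $\delta/3$ in place of $\delta$. □

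The restriction $q<2$ is essential.

EXAMPLE 5.1 *Let $S$ be the unit disc and $\bar x=(1,0)$. The CRCQ holds and the normal cone is pointed, but (25) fails for every $q\ge2$.*

To see this, suppose that (25) holds. Apply Lemma 3.2 at the points $(\cos\varphi_k,\sin\varphi_k)$, using the whole normal ray as the face and $b_k=(-\beta_k,0)$. Then $y_k=a_k(-\sin\varphi_k,\cos\varphi_k)$, where

$$a_k=a_{k-1}\cos\Delta\varphi_k+\sin\varphi_k\,\Delta\beta_k .$$

Sample smooth functions $\varphi$ and $\beta$ on finer and finer grids. We get $|\int_0^1\sin\varphi\,d\beta|\le L[\beta]_q$ whenever $\|\varphi\|_q$ is small. Now take

$$\sin\varphi(t)=\epsilon\sum_{j=1}^M2^{-j/2}\cos(2^{j+1}\pi t),\qquad\beta(t)=\sum_{j=1}^M2^{-j/2}\sin(2^{j+1}\pi t).$$

These lacunary sums have Hölder norms of order $1/2$ bounded independently of $M$, and hence bounded $q$-variation. For a small fixed $\epsilon$ the preceding inequality applies. But the integral equals $\epsilon\pi M$, which is a contradiction for large $M$.

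**6. The evolution variational condition.** In this section we assume

G *The graph of $S$ is compact, and $S$ is admissible and satisfies the GCRC at each of its points.*

By Proposition 2.1, the sets (4) satisfy G if their graph over $U$ is compact, $S$ is inner semicontinuous relative to $U$, and the CRCQ holds on the graph. Their normal cones are pointed if, in addition, $J=\emptyset$ and the MFCQ holds.

Let $u:[0,1]\to U$ and $w:[0,1]\to\mathbb R^n$ be continuous, with $w(0)=0$, and let $x_0\in S(u(0))$. A *solution* of (2) is a continuous path with $x(t)\in S(u(t))$ and

$$x(t)=x_0+w(t)-\int_0^tv\,d\mu .$$

Here $\mu$ is a finite nonatomic measure, and $v$ is measurable with $v(t)\in N(x(t),u(t))$ and $|v(t)|\le1$.

THEOREM 6.1 *Assume G, let $1\le q<2$, and assume that all normal cones are pointed if $q>1$. For continuous inputs of finite $q$-variation, (2) has exactly one solution. For each $R>0$ there is $L_R$ such that the following hold for inputs with $[u]_q+[w]_q\le R$.*

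(a) *Any two solutions with the same $u$ satisfy (25) with $L=L_R$.*

(b) *If $q=1$, any two solutions satisfy (17) with $L=L_R$.*

(c) *If $q=1$, the step function produced by (1) on a sufficiently fine partition differs from the solution by at most $L_R\,\omega$ in the uniform norm. Here $\omega$ is the largest oscillation of $(u,w)$ on an interval of the partition.*

PROOF. *Global estimates for (1).* By compactness, one $\delta_0>0$ and one set of constants serve in (12), (17) and (25) for all trajectories that start within $\delta_0$ of each other and have $[u]_q+[w]_q\le\delta_0$.

Consider two discrete inputs with $[u]_q+[w]_q\le R$ and with $|\Delta u_k|+|\Delta w_k|\le\delta_0/4$. Since $[\cdot]_q^q$ is superadditive, we can split the indices into at most $C(1+R^q)$ intervals on which both inputs satisfy the local bound. Summing (12) over these intervals bounds $[x]_q+\sum_k|v_k|$ in terms of $R$.

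If the expression in parentheses in (17) or (25) is below a threshold depending on $R$, apply the local estimate successively on these intervals. The starting points then remain within $\delta_0$ of each other. Above the threshold the estimate is trivial, because its left side is bounded in terms of $R$. Thus (25), and (17) when $q=1$, hold globally with a constant $L_R$.

*Passage to the limit.* This part is standard; compare [19, 24]. By compactness, R2 holds for all $x,x'\in S(u)$ with a single constant, and R1 holds uniformly for small $|u-u'|$.

Sample the continuous input on two fine partitions. By repeating input values, regard both trajectories as trajectories on the common refinement. Let $\epsilon$ be the uniform distance between their inputs. As in (19),

$$|\zeta_k|^2-|\zeta_{k-1}|^2\le2\langle\zeta_k,v_k'-v_k\rangle\le C(|v_k|+|v_k'|)(\epsilon+|\zeta_k|^2).$$

The discrete Gronwall inequality bounds $\|\zeta\|_\infty^2$ by $\epsilon$ times a constant depending on $R$. So the step functions converge uniformly as the mesh tends to zero. Their jumps tend to zero, so the limit $x$ is continuous. It satisfies $x(t)\in S(u(t))$ because the graph is closed.

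Place a mass $|v_k|$ at $(t_k,v_k/|v_k|)$ for each $v_k\ne0$. A subsequence of these measures converges weakly. Since $N$ has closed graph, the limit is carried by the pairs $(t,v)$ with $v\in N(x(t),u(t))$. Let $\mu$ be its time marginal and $v(t)$ its conditional mean, which lies in the normal cone by convexity. This gives the required representation of $x$. Continuity of $x$ forces $v$ to vanish at the atoms of $\mu$, which we may remove.

For two solutions with the same data, R2 gives $d|x-x'|^2\le2\rho|x-x'|^2\,d(\mu+\mu')$. Gronwall's inequality proves uniqueness.

Parts (a) and (b) follow by passing to the limit, since $q$-variation is lower semicontinuous under pointwise convergence. For (c), apply the global form of (17) to the given partition and an arbitrarily fine refinement of it. □

For Lipschitz inputs, part (c) gives convergence of order one. We close with two problems in which the input depends on the solution.

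COROLLARY 6.1 *Assume G. There is $\theta>0$, depending only on $S$, with the following property. Let $w$ be Lipschitz with $w(0)=0$. Let $\psi:[0,1]\times\mathbb R^n\to U$ be Lipschitz, with constant $\theta$ in its second argument, and let $x_0\in S(\psi(0,x_0))$. Then exactly one continuous path of bounded variation solves (2) with $u(t)=\psi(t,x(t))$.*

PROOF. By (12) with $q=1$, solutions of (2) satisfy $[x]_1\le C([u]_1+[w]_1)$ on every interval. Choose $\theta$ with $C\theta\le1/2$ and $L_1\theta<1$, where $L_1$ is the constant of Theorem 6.1(b) for $R=1$. Let $M$ be $2C$ times the sum of the Lipschitz constants of $w$ and of $\psi$ in $t$.

Every solution of bounded variation is then $M$-Lipschitz. Moreover, the map that takes a path $y$ to the solution with $u=\psi(\cdot,y)$ preserves the $M$-Lipschitz paths starting at $x_0$. On intervals of a fixed small length the corresponding inputs have variation at most 1, so this map is a contraction in the uniform norm. Apply the contraction principle on successive intervals. □

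COROLLARY 6.2 *Assume G, with all normal cones pointed, and let $1\le q<2$. Let $f:\mathbb R^n\to\mathbb R^{n\times d}$ be $C^2$ and bounded, together with its first two derivatives. Let $u:[0,1]\to U$ and $\xi:[0,1]\to\mathbb R^d$ be continuous with finite $q$-variation, and let $x_0\in S(u(0))$. Then exactly one continuous path of finite $q$-variation solves*

$$dx\in f(x)\,d\xi-N_{S(u(t))}(x),\qquad x(0)=x_0,$$

*that is, solves (2) with $w$ equal to the Young integral $\int_0^\cdot f(x)\,d\xi$.*

PROOF. On an interval $[0,\tau]$, consider the complete metric space of continuous paths $y$ with $y(0)=x_0$ and $[y]_q\le1$. Put $w^y=\int_0^\cdot f(y)\,d\xi$. On this space $\|f(y)\|_q\le C$ and $\|f(y)-f(y')\|_q\le C[y-y']_q$. Young's inequality therefore gives

$$[w^y]_q\le C[\xi]_q,\qquad[w^y-w^{y'}]_q\le C[\xi]_q[y-y']_q .$$

By (12) and Theorem 6.1(a), the map from $y$ to the solution with input $(u,w^y)$ is a contraction of the space into itself once $[u]_q+[\xi]_q$ is small on $[0,\tau]$. The required smallness does not depend on $x_0$.

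The $q$-variation of a continuous path of finite $q$-variation is uniformly small on short intervals. Hence finitely many repetitions give a solution on $[0,1]$. For the same reason, any two solutions that agree at some time lie in the corresponding space on a short interval after that time. They agree on that interval, which proves uniqueness. □

In particular, Corollary 6.2 gives pathwise existence and uniqueness for equations driven by fractional Brownian motion with Hurst index above $1/2$, with normal reflection in any compact set defined by finitely many $C^2$ inequalities that satisfy the CRCQ and the MFCQ.
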